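\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}

\title{\bf Exponentially many transient oscillations\\ in Michaelis--Menten networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Sontag recently proved that if a Michaelis--Menten network has a positive
equilibrium, then every positive solution converges to it, and the Thompson
distance to the equilibrium is a Lyapunov function. We ask how many
oscillations can come first. We construct networks of $n$ repressors, all
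with the same decay rate, in which one species oscillates $2^{\Omega(n)}$
times with logarithmic amplitude at least $(1-\delta)R$. Here $R$ is the
initial value of the Lyapunov function, and $\delta>0$ is arbitrary. The
examples use extreme parameters, start far from equilibrium, and slow down
geometrically. Conversely, for all parameter values, a network without delays
makes at most $O(2^n n\log n)$ oscillations of nearly full amplitude, and at
most $O(n^3R+n^2\log n)$. The linear dependence on $R$ is attained, up to
logarithmic factors, with $O(\log^2R)$ species.
\end{abstract}

\section{Introduction}

Blanchini, Breda, Giordano and Liessi \cite{BBGL} proved that a positive
equilibrium $\bar x$ of a Michaelis--Menten network is unique and locally
stable. Sontag \cite{Sontag} made the result global, by showing that the flow
contracts the Thompson metric. In particular,
\[
V(x)\;=\;\max_i\bigl|\log (x_i/\bar x_i)\bigr|
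\]
decreases strictly to zero along nonconstant positive solutions, and sustained
oscillations are impossible. This conclusion is structural: it holds for all
parameter values. The rate of convergence in \cite{Sontag}, on the other hand,
depends on the parameters. This note asks how far the theorem can be made
quantitative while remaining structural. A convergence time depends on the
unit of time, so we count oscillations. How many large ones can a network
with $n$ species make?

The linearization suggests about $n$. Up to signs, the Jacobian is the
generator of a Markov chain with killing. By a theorem of Dmitriev and Dynkin
\cite{DD}, each of its modes therefore decays by a fixed factor within $O(n)$
periods. Long rings attain this order; see \cite{BS} for the same limit in
the setting of biochemical clocks.

The true answer is exponential in $n$. With $O(\log N)$ species, one
coordinate can travel $N$ times between nearly opposite faces of the box
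$\{V\le V(x(0))\}$, while $V$ loses an arbitrarily small fraction of its
value. Meanwhile the network can iterate any Boolean circuit, using a number
of extra species proportional to the size of the circuit
(Theorem~\ref{thm:main}). We also prove upper bounds which show that this is
essentially the worst case. Let $S(n,R)$ be the largest number of swings
across three quarters of that box, over networks with at most $n$ species and
solutions with $V(x(0))\le R$. There are absolute constants $c,C>0$ such that
\begin{align*}
2^{cn}\;&\le\;S(n,\infty)\;\le\;C\,2^n\,n\log n
&&\text{for } n\ge C,\\
cR/\log^2R\;&\le\;S(n,R)\;\le\;C\,n^2(nR+\log n)
&&\text{for } R\ge C,\ n\ge C\log^2R .
\end{align*}
The upper bounds hold for all $n\ge2$ and $R>0$. The second one comes from a
parameter-free bound on the length of a trajectory, which does not follow
from contraction alone.

The difficulty in the construction is that a contractive system cannot
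restore a degraded signal, and a clock running at constant speed loses its
amplitude after $O(n)$ ticks. We get around this by letting the clock drive a
binary counter, and letting the counter slow down the clock. Each transition
is then almost complete before the next one has noticeably begun, and almost
no amplitude is lost.

\section{The model}

As in \cite{BBGL,Sontag}, we study the equations
\begin{equation}
\dot x_i=-d_ix_i+f_i(x),\qquad f_i(x)=b_i+\sum_{j\ne i}h_{ij}(x_j),
\qquad i=1,\dots,n,
\label{eq:sys}
\end{equation}
with $n\ge2$, $d_i>0$ and $b_i\ge0$. Each $h_{ij}(s)$ is zero, an activation
$a_{ij}s/(k_{ij}+s)$, or an inhibition $a_{ij}k_{ij}/(k_{ij}+s)$, where
$a_{ij},k_{ij}>0$. The nonzero ones are the edges $j\to i$. Throughout, a
\emph{network} is a system \eqref{eq:sys} that has a positive equilibrium
$\bar x$, and its solutions are taken to be positive. We call a network
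\emph{simple} if it is strongly connected, all $d_i$ equal $1$, all edges are
inhibitory, and each species has at most two incoming edges. Simple networks
satisfy hypotheses (A1)--(A3) of \cite{Sontag}.

Let $\|\cdot\|$ be the sup norm. For a solution with $x(0)\ne\bar x$ we write
\[
y_i(t):=\log\frac{x_i(t)}{\bar x_i},\qquad R:=\|y(0)\|=V(x(0))>0 .
\]
A \emph{swing} is a time interval $[t,t']$ with
$\|y(t')-y(t)\|\ge\frac32R$. The \emph{number of swings} of a solution is the
largest number of swings with disjoint interiors. Any constant in $(1,2)$
could replace $\frac32$.

We need three facts, which are Corollary~1, Theorem~2 and the computation in
Section~6 of \cite{Sontag}.
\begin{itemize}\itemsep1pt
\item[(F1)] $|\log f_i(x)-\log f_i(x')|\le\|\log x-\log x'\|$ for positive
$x,x'$.
\item[(F2)] For any two solutions, $\|\log x(t)-\log x'(t)\|$ is
nonincreasing. Hence $\|y(t)\|\le R$, and both $\|y(t+s)-y(t)\|$ (for fixed
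$s\ge0$) and $\|\dot y(t)\|$ are nonincreasing in $t$.
\item[(F3)] In the coordinates $y$, the Jacobian $J$ of \eqref{eq:sys} has
entries $J_{ij}=x_jh_{ij}'(x_j)/x_i$ for $j\ne i$, and
\[
J_{ii}=-\kappa_i-\sum_{j\ne i}|J_{ij}|,\qquad
\kappa_i:=\frac1{x_i}\Bigl(b_i+\sum_{j\to i}\frac{h_{ij}(x_j)^2}{a_{ij}}\Bigr)>0 .
\]
\end{itemize}
Constants implied by $O(\cdot)$ are absolute, unless a subscript shows a
dependence. The letters $\sigma$ and $\tau$ denote signs $\pm1$.

\section{The key observation}

Two species that repress each other form an almost perfect memory when their
Michaelis constants are small. Indeed, the limiting system $\dot u=-u+1/v$,
$\dot v=-v+1/u$ conserves $u/v$. A weak input to either species makes this
ratio drift, at a rate that the rest of the network can compute.

\begin{lemma}\label{lem:real}
Let $m\ge2$. For $1\le i\le m$, let each of $F_i^+(r)$ and $F_i^-(r)$ be a
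positive constant, or be obtained from $r_1,\dots,r_m>0$ by the operations
$u+v$, $1/u$ and $cu$ with $c>0$. Suppose that $g$ operations are used in
all, where intermediate results may be reused. Assume that the vector field
\begin{equation}
\dot\xi_i=e^{-\xi_i}F_i^+(e^{\xi})-e^{\xi_i}F_i^-(e^{\xi})
\label{eq:red}
\end{equation}
points strictly inward on every face of $[-1,1]^m$. Then there are simple
networks with $O(m+g)$ species, indexed by small $\mu>0$, with
$|\log\bar x_i|\le2$ for $i\le m$ and with the following property. For every
solution $\xi$ of \eqref{eq:red} on an interval $[0,T]$, they have solutions
$x^\mu$ such that $V(x^\mu(0))\le\|\xi(0)\|+2$ and
\[
\log x^\mu_i(t/\mu)\to\xi_i(t)\quad\text{uniformly on }[0,T]
\text{ as }\mu\to0,\qquad i\le m .
\]
\end{lemma}

\begin{proof}
Call a \emph{cell} a quantity of the form $z=b+c'/z'+c''/z''$, where $c'>0$,
$b,c''\ge0$, and $z',z''$ are inputs $r_i$ or earlier cells. Each of the three
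operations takes at most three cells. Thus $O(m+g)$ cells suffice to compute
all the quantities
\[
z_i^\tau=\bigl(F_i^\tau+\mu/r_{i-1}\bigr)^{-1},
\]
with indices taken modulo $m$. Discard the cells not used in computing them.
The network has a species for each cell, and two species $u_i,v_i$ for each
$i$. The $u_i$ are listed first, and the cells read $u_i$ in place of $r_i$:
\begin{gather*}
\dot u_i=-u_i+\frac1{\mu^2+v_i}+\frac{2\mu}{\mu^2+z_i^+},\qquad
\dot v_i=-v_i+\frac1{\mu^2+u_i}+\frac{2\mu}{\mu^2+z_i^-},\\
\dot z=-z+b+\frac{c'}{\mu^2+z'}+\frac{c''}{\mu^2+z''} .
\end{gather*}
There is a path from $u_{i-1}$ to $u_i$, and every cell lies on a path from
some $u_j$ to some $u_i$ or $v_i$. So the graph is strongly connected.

Change coordinates from $(u_i,v_i)$ to $\xi_i=\frac12\log(u_i/v_i)$ and
$w_i=u_iv_i$. On compact subsets of the open orthant we have, with smooth
remainders,
\begin{equation}
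\frac{\dot\xi_i}{\mu}=\frac1{u_iz_i^+}-\frac1{v_iz_i^-}+O(\mu),\qquad
\dot w_i=2-2w_i+O(\mu),
\label{eq:slowfast}
\end{equation}
where the constants now depend on the compact set and on the cells. Thus $\xi$
is slow, while $w$ and the cells are fast. For $\mu=0$ and frozen $\xi$, the
fast system has the equilibrium at which $w_i=1$ and each cell takes its value
at $r=e^\xi$. Its Jacobian there is triangular, with diagonal entries $-2$ and
$-1$. The reduced system, in the time $\mu t$, is \eqref{eq:red}.

Start at $u=e^{\xi(0)}$, $v=e^{-\xi(0)}$, with the cells at their steady
states for this $u$. This point is within $O(\mu)$ of the fast equilibrium, so
Tikhonov's theorem \cite[Theorem~11.1]{Khalil} gives the asserted convergence,
with no initial layer.

To find $\bar x$, set the cells to their steady states as functions of $u$.
Consider the right-hand sides of \eqref{eq:slowfast} on the box $|\xi_i|\le1$,
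$|w_i-1|\le\gamma$. They point strictly inward on every face if
$\gamma\le\frac12$ is small and $\mu$ is then small enough. By the
Poincar\'e--Miranda theorem they vanish somewhere in the box. This gives a
positive equilibrium with $|\log\bar u_i|,|\log\bar v_i|\le2$. Finally, by
(F1) and induction, the logarithm of the steady state of each cell is a
$1$-Lipschitz function of $\log u$. Hence $V(x^\mu(0))\le\|\xi(0)\|+2$.
\end{proof}

\section{From programs to networks}

On a logarithmic scale, $u+v$ is close to a maximum and $1/u$ is a change of
sign. This reduces the design of a network to a piecewise linear problem.

A \emph{min--max circuit} has real inputs $\xi_1,\dots,\xi_m$, called
\emph{registers}, and gates $\max(u,v)$, $\min(u,v)$, $-u$ and $u+c$ with
$c\in\mathbb R$. We consider circuits with $2m$ outputs $\Phi_i^\tau$ such that
\[
U_i^\tau(\xi):=\Phi_i^\tau(\xi)-\tau\xi_i\;\le\;0\qquad\text{for all }\xi .
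\]
One should think of $U_i^\tau$ as the logarithm of the speed at which register
$i$ is pushed in the direction $\tau$.

Let $\beta^0,\dots,\beta^K\in\{-1,0,1\}^m$ be a list of nonzero words, with
$K\ge1$. An entry $0$ means that nothing is required of that register. In
\emph{step} $k$, a register $i$ with $\beta_i^k\ne0$ is \emph{held} if
$\beta_i^k=\beta_i^{k-1}$, and is \emph{written} otherwise. The circuit and
the words form a \emph{program} if there are margins $L_i\ge0$, slownesses
$\nu_k\ge0$ and losses $\lambda_k\ge1$ with the following property. Suppose
that $1\le k\le K$ and $H\in\mathbb R$, and that
$\beta_j^k\xi_j\ge H+L_j$ for all registers $j$ held in step $k$. Then for
every $i$ with $\tau:=\beta^k_i\ne0$:
\begin{itemize}\itemsep1pt
\item[(P1)] if $\tau\xi_i\le H+L_i$, then $U_i^{-\tau}(\xi)\le-\nu_k-1$;
\item[(P2)] if $i$ is written and $\tau\xi_i\le H+L_i-\lambda_k$, then
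$U_i^{\tau}(\xi)\ge-\nu_k$.
\end{itemize}
In words, the wrong pushes are an order of magnitude weaker than the right
ones. The \emph{cost} of the program is
$P:=\sum_k\lambda_k+\max_iL_i+\max_k\nu_k$.

\begin{proposition}\label{prop:prog}
Consider a program whose circuit has $g$ gates and depth $D$, and let
$0<\delta<1$. There are a simple network with $O(m+g)$ species, a solution
with $R=O_\delta\bigl((D+\log2K)P\bigr)$, and times $0=t_0<\dots<t_K$ such that
\[
\beta_i^k\,y_i(t_k)\ge(1-\delta)R\qquad\text{whenever }\beta_i^k\ne0 .
\]
\end{proposition}

\begin{proof}
Put
\[
\eps:=\frac{\delta\,4^{-D}}{48K},\qquad \Lambda:=\log\frac1\eps,\qquad
A:=\frac{16\Lambda P}{\delta}.
\]
Since $\Lambda>3$ and $P\ge1$, we have $\delta A\ge48$.

\emph{Step 1 (smoothing).} Replace the four kinds of gates by $u+v$,
$(1/u+1/v)^{-1}$, $1/u$ and $e^{\Lambda c}u$, respectively. Multiply the
outputs by $2^{-D}$, and call the results $\hat F_i^\tau$. The first two
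operations are within a factor $2$ of the maximum and the minimum. By
induction on the depth, the pushes
$X_i^\tau(\xi):=e^{-\tau\xi_i}\hat F_i^\tau(e^\xi)$ satisfy
\begin{equation}
4^{-D}e^{\Lambda U_i^\tau(\xi/\Lambda)}\;\le\;X_i^\tau(\xi)\;\le\;
e^{\Lambda U_i^\tau(\xi/\Lambda)}\;\le\;1 .
\label{eq:smooth}
\end{equation}
We add a register $\xi_0$, whose purpose is to place the equilibrium near the
origin, and consider
\begin{equation}
\dot\xi_0=-2\eta\sinh\xi_0,\qquad
\dot\xi_i=X_i^+-X_i^--4e^{-\xi_0}\sinh\xi_i\quad(1\le i\le m).
\label{eq:prog}
\end{equation}
For $\eta>0$ this has the form \eqref{eq:red}, with $F_0^\tau=\eta$ and
$F_i^\tau=\hat F_i^\tau+2/r_0$. It points strictly inward on the faces of
$[-1,1]^{m+1}$, because $4e^{-1}\sinh1>1$. We start at $\xi_0=A$,
$\xi_i=\beta_i^0A$.

\emph{Step 2 (one step of the program).} For now let $\eta=0$, so that
$\xi_0\equiv A$. Since $4e^{-A}\sinh A>1$, we have $|\xi_i|\le A$ at all times.
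Say that the state shows a word $\beta$ at level $H$ if
$\beta_i\xi_i\ge H+\Lambda L_i$ whenever $\beta_i\ne0$. Initially it shows
$\beta^0$ at level $H_0:=A-\Lambda P$. By the definition of $P$,
\begin{equation}
\tau\xi_i\le H_0+\Lambda L_i\quad\Longrightarrow\quad
4e^{-A}\sinh(\tau\xi_i)\le2e^{\tau\xi_i-A}\le2\eps^{\nu_k+1}
\quad\text{for all }k .
\label{eq:brake}
\end{equation}

Suppose that at time $t_{k-1}$ the state shows $\beta^{k-1}$ at a level
$H\le H_0$. Let $t_k:=t_{k-1}+4^{D+1}A\eps^{-\nu_k}$. Consider the minimum of
the constant $H$ and the functions $\beta_i^k\xi_i(t)-\Lambda L_i$, over the
held registers $i$. If a held register attains this minimum, then (P1),
\eqref{eq:smooth} and \eqref{eq:brake} give
$\beta_i^k\dot\xi_i\ge-3\eps^{\nu_k+1}$. So on $[t_{k-1},t_k]$ the minimum is
at least
\[
H':=H-3\eps\,4^{D+1}A=H-\frac{\delta A}{4K}.
\]
Now let $i$ be written. Whenever
$\beta_i^k\xi_i\le H'+\Lambda(L_i-\lambda_k)$, we may use both (P1) and (P2)
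to get
\[
\beta_i^k\dot\xi_i\;\ge\;(4^{-D}-3\eps)\,\eps^{\nu_k}\;\ge\;
\tfrac12\,4^{-D}\eps^{\nu_k}.
\]
At this speed a distance $2A$ is covered in time $t_k-t_{k-1}$. Hence the
register reaches that threshold, and it cannot fall below it again during the
step. At time $t_k$ the state therefore shows $\beta^k$ at level
$H'-\Lambda\lambda_k$.

\emph{Step 3 (conclusion).} By induction, whenever $\beta^k_i\ne0$,
\[
\beta_i^k\xi_i(t_k)\;\ge\;A-2\Lambda P-\delta A/4\;=\;(1-3\delta/8)A .
\]
Choose $\eta>0$ so small that the solution changes by at most $\frac12$ on
$[0,t_K]$. Apply Lemma~\ref{lem:real}, with $\mu$ so small that the error is
again at most $\frac12$, and rename $t_k/\mu$ as $t_k$. Then $R\le A+2$, and
since $\delta A\ge48$,
\[
\beta_i^ky_i(t_k)\ge(1-3\delta/8)A-3\ge(1-\delta)(A+2)\ge(1-\delta)R .\qedhere
\]
\end{proof}

\section{Exponentially many oscillations}

Boolean circuits have \textsc{not} gates and two-input \textsc{and} and
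\textsc{or} gates. We write $+1$ for true and $-1$ for false.

\begin{theorem}[a clocked circuit]\label{thm:main}
Let $\Gamma:\{\pm1\}^m\to\{\pm1\}^m$ be computed by a Boolean circuit with $g$
gates, and let $N\ge2$ and $0<\delta<1$. There is a simple network with
$O(m+g+\log N)$ species, which include two groups of $m$ species numbered $0$
and $1$, with the following property. For each $\omega\in\{\pm1\}^m$ there are
a solution and times $0=t_0<\dots<t_N$ such that, for $0\le k\le N$:
\begin{enumerate}\itemsep1pt
\item[(a)] $(-1)^k\,y_1(t_k)\ge(1-\delta)R$;
\item[(b)] the coordinates of $y(t_k)$ in group $k\bmod2$ have the signs
$\Gamma^k(\omega)$, and absolute values at least $(1-\delta)R$.
\end{enumerate}
\end{theorem}

The number of species does not depend on $\delta$. So there is no positive
parameter-free lower bound on the fraction of $V$ that is lost during the
first $2^{cn}$ swings.

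\begin{proof}
Let $\ell:=\lceil\log_2(N+1)\rceil$ and $M:=2^{\ell+1}$. We prefix $\ell$ bits
to the word and add $O(\ell)$ gates to $\Gamma$, so that the first $\ell$ bits
of $\omega_k:=\Gamma^k(\omega)$ are the binary digits of $k$ for
$0\le k\le N$. Bit $j$ has weight $2^{j-1}$.

We read \textsc{and}, \textsc{or} and \textsc{not} as $\min$, $\max$ and
change of sign, so that $\Gamma$ acts on real vectors. Say that $\zeta$
\emph{stores} a word $\omega'$ if $\omega'_j\zeta_j\ge H$ for all $j$. By
induction over the gates, $\Gamma(\zeta)$ then stores $\Gamma(\omega')$.

\emph{The throttle.} Define $\Theta(s;\zeta):=s_\ell$, where
\[
s_0=s,\qquad s_j=\max\bigl\{s_{j-1}-2^j,\ \min(s_{j-1},\,-\zeta_j-M)\bigr\}.
\]
We always have $s-M\le s_{j-1}-2^j\le s_j\le s_{j-1}\le s$. Suppose that
$\zeta$ stores $\omega_k$. If $s\ge-H$, then $s_j=s_{j-1}-2^j$ at each true
bit. If $s\le H-M$, then $s_j=s_{j-1}$ at each false bit. Therefore
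\begin{equation}
\Theta(s;\zeta)\le s-2k\ \text{ if }s\ge-H,\qquad
\Theta(s;\zeta)\ge s-2k\ \text{ if }s\le H-M .
\label{eq:throttle}
\end{equation}

\emph{The circuit.} The registers are two clock bits $p,q$ and two banks
$\zeta^+,\zeta^-$, each with one register per bit of the word. The outputs
$\Phi^\tau$ are
\begin{align*}
\text{for }p:\quad&\min\bigl\{\Theta(\tau p;\zeta^\tau),\ -\tau q-M\bigr\},\\
\text{for }q:\quad&\min\bigl\{\Theta(\tau q;\zeta^\tau)-1,\ \tau p-M\bigr\},\\
\text{for }\zeta_j^{-\sigma}:\quad&\min\bigl\{\tau\zeta_j^{-\sigma},\
\sigma p-M,\ -\sigma q-M,\ \tau\Gamma_j(\zeta^\sigma)-M\bigr\}.
\end{align*}
This takes $O(m+g+\ell)$ gates, and $U\le0$ because of the first entry of each
minimum. We take all margins equal to $0$ and all losses equal to $M$.

Each entry after the first has the form $G-M$, and we call $G$ a
\emph{guard}. Let $s$ be the value of a register multiplied by the direction
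of the push under consideration. In (P1) we have $s\ge-H$. A guard $G\le-H$
then gives $U\le-M$, and we say that the push is \emph{blocked}. In (P2) we
have $s\le H-M$. If all guards are at least $H$, the minimum then equals its
first entry.

\emph{The words.} There are $N$ rounds, $k=0,\dots,N-1$, of three steps each.
With $\sigma:=(-1)^{k+1}$, round $k$ is as follows.
\[
\begin{array}{l|cccc|c}
 & p & q & \zeta^{\sigma} & \zeta^{-\sigma} & \text{slowness }\nu\\ \hline
\text{start} & -\sigma & -\sigma & \omega_k & \omega_{k-1} & \\
\text{first step} & \sigma & -\sigma & \omega_k & 0 & 2k\\
\text{second step} & \sigma & -\sigma & \omega_k & \omega_{k+1} & 2k\\
\text{third step} & \sigma & \sigma & \omega_k & \omega_{k+1} & 2k+1
\end{array}
\]
Here $\omega_{-1}:=0$. The last row is the start of the next round. Since
$\nu+1\le2N\le M$, every blocked push satisfies (P1).

In the first step, $q$ and $\zeta^\sigma$ are held. The guard $\sigma q\le-H$
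blocks the push of $p$ toward $-\sigma$, and all pushes on $\zeta^\sigma$. By
\eqref{eq:throttle}, the push of $q$ toward $\sigma$ has $U\le-2k-1$. This
proves (P1). The push of $p$ toward $\sigma$ has the guard $-\sigma q\ge H$,
so \eqref{eq:throttle} gives $U\ge-2k$, which is (P2).

In the second step, $p$ is held as well, and (P1) for $p$, $q$ and
$\zeta^\sigma$ is proved as before. Since $\Gamma(\zeta^\sigma)$ stores
$\omega_{k+1}$, the wrong push on each $\zeta_j^{-\sigma}$ is blocked. All
three guards of the right push are at least $H$, so $U=0$ in (P2).

In the third step, $p$ and both banks are held. The guard $-\sigma p\le-H$
blocks the push of $q$ toward $-\sigma$, and all pushes on $\zeta^\sigma$. The
wrong pushes on $\zeta^{-\sigma}$ are still blocked by $\Gamma(\zeta^\sigma)$.
The push of $p$ toward $-\sigma$ is throttled by $\zeta^{-\sigma}$, which
stores $\omega_{k+1}$, so it has $U\le-2k-2$. This proves (P1). The push of
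$q$ toward $\sigma$ has the guard $\sigma p\ge H$, and hence $U\ge-2k-1$,
which is (P2).

We have a program. Apply Proposition~\ref{prop:prog} with $p$ as the first
register, and keep every third time. The groups $0$ and $1$ are $\zeta^-$ and
$\zeta^+$. The circuit, $K$ and $P$ do not depend on $\omega$, and $\eta$ and
then $\mu$ only have to be small enough. So one network serves all $\omega$.
\end{proof}

This program has cost of order $N^2$, because every step pays for the whole
range of speeds. In the next one, a register that controls a large factor of
the speed is rewritten rarely, and only then is a large loss incurred. It
needs more species, but the cost drops to $O(N\log N)$.

\begin{theorem}[a Gray code]\label{thm:gray}
Let $\ell\ge2$ and $0<\delta<1$. There are a simple network with $O(\ell^2)$
species and a solution with $R=O_\delta(\ell^22^\ell)$ such that
$(y_1,\dots,y_\ell)$ passes within distance $\delta R$ of every vertex of
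$[-R,R]^\ell$.
\end{theorem}

\begin{proof}
For $0\le k<2^\ell$ write $k=\sum_{j=1}^\ell k_j2^{j-1}$ in binary, put
$k_{\ell+1}=0$, and let $\beta_j^k:=(-1)^{k_j+k_{j+1}}$. This is the reflected
Gray code. It lists every sign vector once, and $\beta^{k}$ differs from
$\beta^{k-1}$ only at the position $i(k)$ of the lowest nonzero digit of $k$.
The entries of $\beta^k$ above a position $j$ determine the digits of $k$
above $j$. Take
\[
L_j:=2^{j+2},\qquad \nu_k:=k,\qquad \lambda_k:=2L_{i(k)} .
\]
Exactly $2^{\ell-i}$ steps have $i(k)=i$, so the cost is $O(\ell2^\ell)$. For
$k\ge1$ and $i=i(k)$ define
\[
\phi_k:=\min\Bigl\{\beta_i^k\xi_i-k,\ \
\min_{j<i}\bigl(\beta_j^k\xi_j-k-L_i\bigr),\ \
\min_{j>i}\bigl(\beta_j^k\xi_j-2^j\lfloor k/2^j\rfloor\bigr)\Bigr\}.
\]
Let $\Phi_i^\tau$ be the maximum of $\tau\xi_i-2^\ell$ and of all the $\phi_k$
with $i(k)=i$ and $\beta_i^k=\tau$. Clearly $U_i^\tau\le0$.

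\emph{Size.} The integers $k$ that occur in $\Phi_i^\tau$ have prescribed
digits $k_1,\dots,k_{i+1}$, and their digits $k_{i+2},\dots,k_\ell$ are free.
We have $\phi_k=s_\ell$, where
\begin{align*}
s_i&=\min\bigl\{\tau\xi_i,\ \min_{j<i}(\beta_j^k\xi_j-L_i)\bigr\}-2^{i-1},\\
s_j&=\min\bigl\{s_{j-1}-k_j2^{j-1},\ (-1)^{k_j+k_{j+1}}\xi_j\bigr\}
\qquad(i<j\le\ell).
\end{align*}
The value $s_i$ is the same for all these $k$. The update for $s_j$ is
nondecreasing in $s_{j-1}$, and involves only the digits $k_j$ and $k_{j+1}$.
To maximize over $k$, it therefore suffices to carry the largest $s_j$ for each
admissible value of $k_{j+1}$. So each output takes $O(\ell)$ gates, and the
circuit has $O(\ell^2)$ gates and depth $O(\ell)$.

\emph{Property (P2).} In step $k$ all registers other than $i=i(k)$ are held.
If $\beta_i^k\xi_i\le H-L_i$, then the first entry of $\phi_k$ is the
smallest, and so $U\ge-k$.

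\emph{Property (P1).} Consider step $k$ and any register $i$, and suppose that
$s:=-\beta_i^k\xi_i\ge-H-L_i$. We have $s-2^\ell\le s-k-1$. It remains to show
that $\phi_l\le s-k-1$ for every $l$ with $i(l)=i$ and
$\beta_i^l=-\beta_i^k$. Such an $l$ differs from $k$. If $l>k$, the first
entry of $\phi_l$ gives the bound.

Let $l<k$. Note that $\beta_i^{l-1}=\beta_i^k$. Hence we can choose
$k'\in\{k-1,k\}$ so that $\beta^{k'}$ and $\beta^{l-1}$ agree at both $i$ and
$i(k)$. These two words are distinct, since $l-1<k'$. Let $j$ be the highest
position at which they differ. Then $k'$ and $l-1$ have the same digits above
$j$, which gives $k+1\le l+2^j$. Moreover $j\notin\{i,i(k)\}$, so register $j$
is held and $\beta_j^l=-\beta_j^k$. Thus
\[
\beta_j^l\xi_j\;\le\;-H-L_j\;\le\;s+L_i-L_j .
\]
If $j<i$, it follows that $\phi_l\le s-l-L_j$. If $j>i$, then
$L_j-L_i\ge2^{j+1}$, and it follows that $\phi_l\le s-2^{j+1}-(l-2^j)$. In
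both cases $\phi_l\le s-l-2^j\le s-k-1$.

The theorem now follows from Proposition~\ref{prop:prog}.
\end{proof}

\section{An upper bound in terms of the number of species}

From now on the network is arbitrary. We begin with an auxiliary estimate of
the speed, which uses only (F2). It may be compared with the dimension-free
estimate of order $t^{-1/2}$ of Baillon and Bruck; see \cite[Section~5]{BCP}.

\begin{lemma}\label{lem:speed}
Let $T>0$. If $\|y(t_0+s)-y(t_0)\|\le B$ for $0\le s\le T$, then
$\|\dot y(t_0+T)\|\le(2n+1)B/T$. In particular,
\begin{equation}
\|\dot y(t)\|\le5nR/t\qquad\text{for all }t>0 .
\label{eq:speed}
\end{equation}
\end{lemma}

\begin{proof}
We may take $t_0=0$ and assume that $v:=\|\dot y(T)\|>B/T$. By (F2) and the
triangle inequality, $\|y(s)-y(0)\|\le B(1+s/T)$ for all $s\ge0$. For
$B/T<q<v$ put
\[
\Psi_q(t):=\max_{s\ge0}\bigl(\|y(t+s)-y(t)\|-qs\bigr).
\]
This function is nonincreasing, and $\Psi_q(0)\le B$. It is positive on
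$[0,T]$, because $\|\dot y\|\ge v>q$ there.

Let $t\in(0,T)$ be a point at which $\Psi_q$ is differentiable. Choose $s>0$,
an index $i$ and a sign $\tau$ that attain the maximum. The function
$t'\mapsto\tau(y_i(t+s)-y_i(t'))-q(t+s-t')$ touches $\Psi_q$ from below at
$t'=t$. Hence $-\Psi_q'(t)=\tau\dot y_i(t)-q$. This number is nonnegative, so
\[
-\Psi_q'(t)\;\ge\;\mathrm{gap}(t,q):=
\min\bigl\{|\dot y_j(t)|-q\;:\;|\dot y_j(t)|\ge q\bigr\}.
\]
It follows that $\int_0^T\mathrm{gap}(t,q)\,dt\le B$ for each $q$.

For fixed $t\le T$, at least one of the numbers $|\dot y_j(t)|$ is $\ge v$, so
they cut $(B/T,v)$ into at most $n$ intervals. The integral of
$\mathrm{gap}(t,\cdot)$ over such an interval is at least half its squared
length. By Cauchy--Schwarz, the total is at least $(v-B/T)^2/(2n)$.
Integrating in both orders gives $T(v-B/T)^2/(2n)\le B(v-B/T)$, which is the
first assertion. For \eqref{eq:speed}, take $B=2R$ and use $n\ge2$.
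\end{proof}

By \eqref{eq:speed}, every swing $[t,t']$ satisfies
\begin{equation}
t'\ge e^{0.3/n}\,t .
\label{eq:slow}
\end{equation}
So geometric slowing, as in our examples, cannot be avoided.

\begin{theorem}[at most exponentially many swings]\label{thm:count}
Every solution of a network with $n$ species has $O(2^nn\log n)$ swings.
\end{theorem}

\begin{proof}
Let $[t_k,t_k']$, $1\le k\le N$, be successive swings, with durations $s_k$.
Let $j<k$. Since $s_j\le t_j'\le t_k$, (F2) gives
$\|y(s_j+s_k)-y(s_j)\|\ge\frac32R$. By \eqref{eq:slow}, we have
$s_k\ge0.3\,t_k/n$ and $t_k\ge e^{0.3(k-j-1)/n}\,t_j'$. Hence
\eqref{eq:speed} gives
\[
\|y(s_j+s_k)-y(s_k)\|\;\le\;5nR\,\frac{s_j}{s_k}\;\le\;
17n^2R\,e^{-0.3(k-j-1)/n}.
\]
This is less than $R/2$ once $k-j\ge I$, for an integer $I=O(n\log n)$. In
that case $\|y(s_j)-y(s_k)\|>R$, so these two points of $[-R,R]^n$ do not lie
in a common closed orthant. There are $2^n$ orthants, and so $N\le I\,2^n$.
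\end{proof}

\section{An upper bound in terms of the initial distance}

Our examples start exponentially far from equilibrium, even on the logarithmic
scale. This too is necessary. By \eqref{eq:slow}, many swings need many time
scales. We show that a network has only $2n$ time scales, each of which can
vary by a factor $e^{O(nR)}$ on the box $\|y\|\le R$, and that little happens
between them.

\begin{theorem}[length of a trajectory]\label{thm:length}
There is an absolute constant $C$ such that every solution of a network with
$n$ species satisfies
\[
\int_0^\infty\|\dot y(t)\|\,dt\;\le\;C\,n^2\,(nR+\log n)\,R .
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (a Markov chain).} Use the state set
$\Sigma=\{0,\pm1,\dots,\pm n\}$, and put $Y_0=0$ and $Y_{\pm i}=\pm y_i$. To
the Jacobian in (F3) we associate a generator on $\Sigma$, that is, a matrix
with nonnegative off-diagonal entries (rates) and zero row sums. From the
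state $\tau i$, it has rate $|J_{ij}|$ to
$\tau\operatorname{sgn}(J_{ij})\,j$ for each edge $j\to i$, and rate
$\kappa_i$ to $0$. The state $0$ is absorbing.

Let $\bar Q$ be this generator at $\bar x$. Let $\mathcal Q$ be the compact
convex set of all generators $Q$ with
\[
e^{-3R}\bar Q_{ab}\le Q_{ab}\le e^{3R}\bar Q_{ab}\qquad(a\ne b).
\]
The signs of the $J_{ij}$ are constant. The functions $h_{ij}(s)$ and
$s|h_{ij}'(s)|=a_{ij}k_{ij}s/(k_{ij}+s)^2$ are $1$-Lipschitz in logarithmic
coordinates. So the generator at any point with $\|y\|\le R$ lies in
$\mathcal Q$. Averaging the Jacobian along segments, we see that $Y(t)$, and
$Y(t+s)-Y(t)$ for each $s\ge0$, solve equations of the form
\[
\dot Z=Q(t)Z,\qquad Q(t)\in\mathcal Q\text{ continuous in }t .
\]

\emph{Step 2 (the time scales).} For $E\subset\Sigma\setminus\{0\}$ let
$\Delta_Q(E):=\det(-Q_{EE})$, with $\Delta_Q(\emptyset)=1$. The rates to $0$
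are positive, so $-Q_{EE}$ is strictly diagonally dominant, with positive
determinant and nonnegative inverse. By the matrix-tree theorem
\cite{Chaiken}, $\Delta_Q(E)$ is a sum of products of $|E|$ rates, indexed by
the spanning forests rooted at $\Sigma\setminus E$. Hence it is within a factor
$e^{6nR}$ of $\Delta_{\bar Q}(E)$. Define
\[
W_k:=\max_{|E|=k}\Delta_{\bar Q}(E)\quad(0\le k\le2n),\qquad
T_k:=W_{k-1}/W_k\quad(1\le k\le2n).
\]
Fix $T>0$, and define $\gamma>0$ by
\[
\gamma^2:=2n\,e^{12nR}\,\max_k\,e^{-|\log(T/T_k)|}.
\]
In Steps 2--4 we assume that $\gamma\le\frac12$. Let $k$ be the largest index
with $T_k<T$, or $0$ if there is none, and let $E$ attain $W_k$. For all
$Q\in\mathcal Q$, $c\in E$ and $b\notin E\cup\{0\}$, we then have
\begin{equation}
\frac{\Delta_Q(E\setminus\{c\})}{\Delta_Q(E)}\le e^{12nR}T_k\le
\frac{\gamma^2T}{2n},\qquad
\frac{\Delta_Q(E\cup\{b\})}{\Delta_Q(E)}\le\frac{e^{12nR}}{T_{k+1}}\le
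\frac{\gamma^2}{T}.
\label{eq:ratios}
\end{equation}
The states in $E$ will turn out to be fast, and the others slow.

\emph{Step 3 (two barriers).} Fix a constant $\alpha$ and values outside $E$.
Let $u^Q$ be the vector with these values that solves $Qu=-\alpha$ on $E$.
Choose $Q^*\in\mathcal Q$ to maximize $\sum_au_a^Q$, and put $u^*=u^{Q^*}$. We
claim that $Qu^*\le-\alpha$ on $E$ for \emph{every} $Q\in\mathcal Q$. If this
failed in some row, we could substitute that row of $Q$ into $Q^*$, obtaining
$Q'\in\mathcal Q$. Then $-Q'(u^{Q'}-u^*)$ would be nonnegative and nonzero on
$E$. Since $(-Q'_{EE})^{-1}\ge0$, the same would hold for $u^{Q'}-u^*$,
contradicting maximality.

First take $\alpha=1$ and zero values outside $E$, and call the result
$\theta$. By the maximum principle, the largest entry in column $c$ of
$(-Q^*_{EE})^{-1}$ is the diagonal one. That entry is the first ratio in
\eqref{eq:ratios}. So
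\begin{equation}
0\le\theta\le\gamma^2T,\qquad Q\theta\le-1\ \text{ on }E
\qquad(Q\in\mathcal Q).
\label{eq:theta}
\end{equation}

Next fix $b\notin E\cup\{0\}$. Take $\alpha=0$, the value $0$ at $b$, and the
value $1$ at the other states outside $E$. Call the result $\varphi$. Then
\begin{equation}
0\le\varphi\le1,\qquad Q\varphi\le0\ \text{ off }b,\qquad
(Q\varphi)_b\le\gamma^2/T\qquad(Q\in\mathcal Q).
\label{eq:phi}
\end{equation}
The first bound is the maximum principle. The second holds on $E$ by the
claim, and at the remaining states because $\varphi=1$ is maximal there. For
the third, let $Q'$ be the maximizer $Q^*$ with its row $b$ replaced by that
of $Q$. The vector $1-\varphi$ is supported on $E\cup\{b\}$ and equals $1$ at
$b$. Its image under $-Q'$ vanishes on $E$ and equals $(Q\varphi)_b$ at $b$.
Cramer's rule gives
$(Q\varphi)_b=\Delta_{Q'}(E\cup\{b\})/\Delta_{Q'}(E)$, and \eqref{eq:ratios}
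applies.

\emph{Step 4 (little happens between time scales).} We first show that the
fast states follow the slow ones.
\begin{itemize}
\item[($*$)] Suppose that on $[t_0,t_0+\gamma T]$ we have $\dot Z\le Q(t)Z$ on
$E$ and $Z\le0$ off $E$. If $Z(t_0)\le2R$, then
$Z(t_0+\gamma T)\le8R\gamma$.
\end{itemize}
Indeed, by \eqref{eq:theta} the vector
\[
\psi(t):=2R\Bigl(1+\frac{\theta}{\gamma^2T}\Bigr)e^{-(t-t_0)/(2\gamma^2T)}
\]
satisfies $\dot\psi\ge Q(t)\psi$ on $E$. By comparison $Z\le\psi$, and
$\psi(t_0+\gamma T)\le4Re^{-1/(2\gamma)}\le8R\gamma$.

Now consider a slow state $b\notin E\cup\{0\}$. By \eqref{eq:speed}, $Y_b$
varies by at most $10nR\gamma$ on $[T-\gamma T,T]$. So ($*$) applies on this
interval to
\[
Z(t):=Y(t)-Y_b(T)-10nR\gamma-2R\varphi ,
\]
and gives $Z(T)\le8R\gamma$. By \eqref{eq:phi}, we have
$\dot Z\le Q(t)Z+2R\gamma^2/T$ at every state. Therefore
$Z\le8R\gamma+4R\gamma^2\le10R\gamma$ on $[T,3T]$. Evaluating at $b$, and
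repeating the argument for $-Y$, we obtain
\[
|Y_b(t)-Y_b(T)|\le(10n+10)R\gamma\le15nR\gamma\qquad(T\le t\le3T).
\]
This is trivially true for $b=0$ as well.

For $0\le s\le T$, we can now apply ($*$) to $Y(t+s)-Y(t)-30nR\gamma$ on
$[2T-\gamma T,2T]$. As $\Sigma$ contains both signs of each coordinate, the
result is $\|y(2T+s)-y(2T)\|\le34nR\gamma$. Lemma~\ref{lem:speed} then gives
$\|\dot y(3T)\|\le85n^2R\gamma/T$.

\emph{Step 5 (integration).} Combining this with \eqref{eq:speed}, which also
covers the case $\gamma>\frac12$, we get for all $T>0$
\[
T\|\dot y(3T)\|\;\le\;2nR\min\{1,43n\gamma\}\;\le\;
2nR\sum_{k=1}^{2n}\min\bigl\{1,\;Be^{-|\log(T/T_k)|/2}\bigr\},
\]
where $B:=43n\sqrt{2n}\,e^{6nR}$. Each summand has integral $4(1+\log B)$ with
respect to $dT/T$. So the length is at most $48n^2R(1+\log B)$.
\end{proof}

Recall that $S(n,R)$ is the largest number of swings over networks with at
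most $n$ species and solutions with $0<V(x(0))\le R$.

\begin{corollary}\label{cor:S}
There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $R>0$,
\[
S(n,R)\;\le\;C\min\bigl\{2^nn\log n,\ n^2(nR+\log n)\bigr\}.
\]
Moreover, $S(n,\infty)\ge2^{cn}$ if $n\ge C$, and $S(n,R)\ge cR/\log^2R$ if
$R\ge C$ and $n\ge C\log^2R$. Both lower bounds hold for simple networks.
\end{corollary}

\begin{proof}
Each swing has length at least $\frac32V(x(0))$, so the upper bounds follow
from Theorems~\ref{thm:count} and~\ref{thm:length}. For the lower bounds take
$\delta=\frac14$. Theorem~\ref{thm:main}, with $\Gamma$ a single \textsc{not}
gate, gives $N$ swings with $O(\log N)$ species. Theorem~\ref{thm:gray} gives
$2^\ell-1$ swings, and we take the largest $\ell$ for which its bound on the
initial distance is at most $R$.
\end{proof}

\begin{remark}[contraction alone is not enough]
By the argument of \cite[Theorem~2]{Sontag}, every system \eqref{eq:red} is
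nonexpansive in the sup norm, since each $\log F_i^\tau$ is $1$-Lipschitz in
$\xi$. For the Gray code, \eqref{eq:prog} is thus a nonexpansive flow in
dimension $\ell+1$ with $2^\ell-1$ swings. Rescaling $\xi$ makes $R$ as small
as we like. For general nonexpansive flows, therefore, the base $2$ in
Theorem~\ref{thm:count} is optimal and Theorem~\ref{thm:length} is false.
\end{remark}

\begin{remark}[delays]
Global stability survives arbitrary delays \cite[Theorem~6]{Sontag}, but our
upper bounds do not. Consider
\[
\dot x_i(t)=d\Bigl(-x_i(t)+\frac{1+k}{k+x_{3-i}(t-1)}\Bigr),\qquad i=1,2,
\]
with equilibrium $(1,1)$ and initial data $x_1=x_2=e^{\sin\pi t}$ on $[-1,0]$.
As $d\to\infty$ and $k\to0$, induction over unit intervals shows that both
coordinates converge to $e^{\sin\pi t}$, uniformly on bounded intervals. So
two species can make any number of swings, with $R=1$ measured on the initial
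segment.
\end{remark}

\section{Discussion}

Exponentially long transient oscillations were known in bistable rings of
neurons \cite{HK}, and chemical kinetics has long been known to implement
digital logic \cite{Magnasco}. Both rely on gains larger than one, which (F1)
excludes. In discrete time, min--max maps are nonexpansive and can iterate a
Boolean circuit forever, and periodic orbits of exponential length are
classical \cite{LN}. There the clock comes for free. In continuous time,
nonexpansiveness in a polyhedral norm forces bounded solutions of analytic
systems to converge (see \cite{DS}), and the work in Theorem~\ref{thm:main} is
to build a long-lived clock from few species. We know of no earlier
superpolynomial lower bound for the oscillations of \eqref{eq:sys}.

Several ingredients are borrowed. The two banks and the two-phase clock form a
master--slave register. Checking a circuit while some of its inputs are
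undetermined is the idea of ternary hazard analysis \cite{Eichelberger}. In
Theorem~\ref{thm:length}, reading time scales from spanning forests follows
Freidlin and Wentzell \cite[Chapter~6]{FW}, and Step~3 is the policy
improvement argument of dynamic programming. Bounding the length of a
trajectory by its initial distance is a familiar problem for gradient flows
and self-contracted curves \cite{GBR,ST}.

As for the theorem of \cite{Sontag}, it does have a quantitative form that is
free of parameters and polynomial in $n$: a trajectory has length
$O(n^3R^2+n^2R\log n)$. By Theorem~\ref{thm:gray}, the exponent $2$ of $R$
cannot be lowered while the coefficients stay polynomial in $n$. By
Theorem~\ref{thm:main}, a bound that is linear in $R$ needs a coefficient
exponential in $n$. The parameters in these examples are far outside any
biological range; they mark the limits of what structure alone can guarantee.
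We have not determined the exponential growth rate of $S(n,\infty)$, nor the
best power of $n$ in Theorem~\ref{thm:length}.

\end{document}
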